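\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hP}{\widehat{\Pi}}

\title{The Limits of Fast Rates in\\ Sparse Nonparametric Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flynn, Olkhovskaya and Rognon-Vael asked whether a margin condition allows logarithmic regret when the reward function is a sparse combination of infinitely many candidate features. We show that it does not, and we find the exact exponent of the minimax regret. Suppose the features are Lipschitz in a $d$-dimensional parameter, or the $i$th feature is bounded by $i^{-1/d}$. With $n$ rounds, $K$ actions, margin exponent $\alpha\ge0$ and any fixed sparsity $s\ge2$, the minimax regret is
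\[
n^{o(1)}\cdot\min\Big\{(Kn)^{\frac{d+1}{2d+2+\alpha}},\ n^{\frac{d+1}{d+2+\alpha}}\Big\}.
\]
One algorithm attains this for all $\alpha$. The factor $n^{o(1)}$ cannot be replaced by any polynomial in $s$ and $\log n$: for $s\ge5$ and $\alpha>0$, it is at least $\exp(c\sqrt{\log s\log n})$, even with two actions. Our bounds also show that sparsity improves the regret exponent when the number of actions is arbitrarily large.
\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly sees a context, picks one of $K$ actions and collects a noisy reward. Generalising across contexts requires a model of the reward function. \citet{flynn} proposed a model that is both flexible and easy to estimate: the reward is a combination of $s$ unknown members of a known infinite dictionary of features. They proved that, for fixed $s$ and sufficiently large $n$, the minimax regret over $n$ rounds is $\sqrt{Kn}$ up to logarithmic factors. There are two reasons to hope for less. First, in their hard instances all actions have nearly the same reward in every round. When near-ties are rare, which is called a margin condition, sparse linear bandits with well-conditioned contexts have polylogarithmic regret \citep{bastani}. Section 5.3 of \citet{flynn} asks whether a margin gives logarithmic regret in the nonparametric model too. Second, their lower bounds apply only while $K$ is below a small power of $n$, so the growth in $K$ might stop. How far below $\sqrt{Kn}$ can the regret go?

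We answer this question for every margin exponent and every number of actions, in both of their sparsity models. The answer depends on the dictionary through one number $d$, the exponent of its covering numbers.

\paragraph{Contributions.} For a margin exponent $\alpha\ge0$, define
\begin{equation}\label{eq:rate}
r_\alpha(n,K):=\min\Big\{(Kn)^{\frac{d+1}{2d+2+\alpha}},\ n^{\frac{d+1}{d+2+\alpha}}\Big\}.
\end{equation}
\begin{itemize}
\item We prove a lower bound of order $r_\alpha(n,K)$ for $s=2$. No finite margin exponent allows logarithmic regret, even with two actions and a known context distribution.
\item For $s\ge5$ and $\alpha>0$, we improve this bound by a factor $\exp(c\sqrt{\log s\log n})$. The same holds for $\alpha=0$ when $K$ is large. The construction uses small features to erase the information carried by large ones.
\item For every fixed $s$, we give an algorithm with regret $n^{o(1)}r_\alpha(n,K)$ that does not know $\alpha$. Without a margin, we show that Feel-Good Thompson Sampling (FGTS) has regret $n^{o(1)}r_0(n,K)$ against adversarial contexts.
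\end{itemize}
For example, when $d=\alpha=1$, the regret exponent is $2/5$ with two actions and $1/2$ with arbitrarily many. Without the margin, the exponents are $1/2$ and $2/3$.

\paragraph{Outline.} Section \ref{sec:setting} describes the setting. Sections \ref{sec:lb} and \ref{sec:ub} state the lower and upper bounds and explain the ideas behind them. Section \ref{sec:disc} discusses consequences and limitations. Related work and all proofs are in the Appendix.

\paragraph{Notation.} We write $[N]=\{1,\dots,N\}$, and $\one_S$ for the indicator of a set $S$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d$ and $\alpha$. We write $a\lessapprox b$ if
\[
a\le C\exp\big(C(\log n)^{1-1/(16s^2)}\big)\,b
\]
for a constant $C$ that depends only on $d$, $\alpha$ and $s$. In particular, $a\le n^{o(1)}b$ uniformly in $K$.

\section{Problem Setting}\label{sec:setting}

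\subsection{Contextual Bandits}

In round $t\in[n]$, the learner observes a context $X_t=(X_{t,a})_{a\in[K]}\in\cZ^K$, where $K\ge2$, and chooses $A_t\in[K]$. Writing $Z_t=X_{t,A_t}$, it receives $Y_t=f^*(Z_t)+\xi_t$. Conditionally on everything that precedes it, the noise satisfies $\E[e^{\lambda\xi_t}]\le e^{\lambda^2/8}$ for all $\lambda\in\R$. The regret is
\[
R_n(f^*)=\E\sum_{t=1}^n\Big(\max_{a\in[K]}f^*(X_{t,a})-f^*(Z_t)\Big).
\]
The contexts are drawn independently from a distribution $\nu$, except in Section \ref{sec:adv}, where they may be chosen by a randomised adaptive adversary.

\subsection{Sparse Reward Functions}

We use the two models of \citet{flynn}. In the \emph{countable} model, the dictionary is a sequence of functions $\phi_i:\cZ\to\R$ with polynomial decay $\|\phi_i\|_\infty\le i^{-\beta/2}$, and we set $d=2/\beta$. In the \emph{uncountable} model, it is a family $\phi(\cdot,\theta)$ indexed by the Euclidean unit ball of $\R^d$, where $|\phi|\le1$ and $\phi$ is $1$-Lipschitz in $\theta$. Every result below holds in each model.

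The reward function belongs to the class $\cR_s$ of combinations of at most $s$ features whose coefficients have $\ell_1$ norm at most $1$. The learner knows $s$, $n$ and the dictionary. Our upper bounds use only two properties of the dictionary:
\begin{equation}\label{eq:cover}
\text{it is bounded by $1$, and has a sup-norm $\delta$-cover of size at most }\lceil(3/\delta)^d\rceil\text{ for }\delta\in(0,1].
\end{equation}
Consequently, $\cR_s$ has a $(1/n)$-net whose size is polynomial in $n$.

\subsection{Margin Condition}

The \emph{gap} of a context $x$ is the difference between the largest and the second largest entry of $(f^*(x_a))_{a\in[K]}$. Let $P(\Delta)$ be the probability under $\nu$ that the gap is at most $\Delta$.

\begin{definition}[Margin]
An instance has margin exponent $\alpha\ge0$ if $P(\Delta)\le(16\Delta)^\alpha$ for all $\Delta>0$.
\end{definition}

The condition is vacuous for $\alpha=0$, and any larger constant could replace $16$. The minimax regret is
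\[
R^*_\alpha(n,K,s):=\sup_{\text{dictionary}}\ \inf_{\text{policy}}\ \sup_{\text{instance}}R_n(f^*),
\]
where instances have $f^*\in\cR_s$ and margin exponent $\alpha$.

\section{Minimax Lower Bounds}\label{sec:lb}

Both lower bounds use the same search problem. Most contexts are trivial. The others have total probability $\Delta^\alpha$, and each of them offers a safe action with reward $\Delta$ and some risky actions. There are $N$ risky actions in total. Either all of them have reward $0$, or a single one has reward $2\Delta$. Testing all of them costs about $N/\Delta$, and missing the good one costs about $n\Delta^{1+\alpha}\min\{1,K/N\}$. The question is how large $N$ can be for a given $\Delta$.

\subsection{Two Features}

Giving each risky action its own feature allows $N\asymp\Delta^{-d}$. A second feature supplies the known rewards.

\begin{theorem}\label{thm:lb1}
For all $n\ge1$, $K\ge2$, $\alpha\ge0$ and $s\ge2$,
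\[
R^*_\alpha(n,K,s)\gtrsim r_\alpha(n,K).
\]
This holds with Gaussian noise, and even if the learner knows $\nu$.
\end{theorem}

This answers the question of \citet{flynn} in the negative. The proof is in Appendix \ref{app:lb1}.

\subsection{Five or More Features}

Only about $\Delta^{-d}$ features can be told apart at resolution $\Delta$, so one might expect $N\lesssim\Delta^{-d}$ for every fixed $s$. This is false.

\begin{theorem}\label{thm:lb2}
There is a constant $c>0$, depending only on $d$ and $\alpha$, such that for all $K\ge2$ and $5\le s\le n$,
\[
R^*_\alpha(n,K,s)\gtrsim
\begin{cases}
r_\alpha(n,K)\,e^{c\sqrt{\log s\log n}}&\text{if }\alpha>0,\\[1mm]
\min\big\{\sqrt{Kn},\ n^{\frac{d+1}{d+2}}\,e^{c\sqrt{\log s\log n}}\big\}&\text{if }\alpha=0.
\end{cases}
\]
\end{theorem}

We place $m\asymp\Delta^{-d}$ large features on the vertices of a hypergraph without short cycles, and the risky actions on its edges. The features are chosen so that their average over an edge is large at that edge and small at all other edges. These small values would reveal where the good action is. However, a dictionary has room for many more small features than large ones, so each edge can have a private small feature that cancels them exactly. The number of risky actions is then the number of edges, which is much larger than $m$. The proof is in Appendix \ref{app:lb2}.

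\section{Matching Upper Bounds}\label{sec:ub}

\subsection{Method}

We must show that no cancellation scheme gains a power of $n$ when $s$ is fixed. Replacing the dictionary by a cover of size $m$ gives a misspecified linear model, but the usual analysis of such models inflates the approximation error by $\sqrt m$ \citep{lsw}. We avoid this with the following tool, which is proved in Appendix \ref{app:rel}.

\begin{proposition}\label{prop:rel}
For each integer $u\ge1$ there is $C_u\ge2$ such that the following holds with $\Gamma_u(N)=C_u\exp((\log N)^{1-1/(4u^2)})$. Suppose $w_1,\dots,w_N\in\R^m$ each have at most $u$ non-zero entries, and $N\ge m\Gamma_u(N)$. Then there are $y\in\R^N$ and $j\in[N]$ with
\[
\textstyle\sum_l y_lw_l=0,\qquad y_j=1,\qquad\|y\|_1\le\Gamma_u(N).
\]
\end{proposition}

It implies a decoupling inequality in which $K$ does not appear (see Appendix \ref{app:dec}).

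\begin{lemma}\label{lem:dec}
Let $n$ be large enough in terms of $d$ and $s$, and let $\varepsilon\in[1/n,2]$. Let $(h,Z)$ be a random pair in $(\cR_s-\cR_s)\times\cZ$, and let $Z'$ be a copy of $Z$ that is independent of the pair. Then
\[
\varepsilon^{d+2}\,\PP(|h(Z)|>\varepsilon)^2\lessapprox\E[h(Z')^2].
\]
\end{lemma}

\subsection{Adversarial Contexts}\label{sec:adv}

In round $t$, FGTS \citep{zhang} draws $f_t$ from
\[
p_t(f)\propto p_1(f)\exp\Big(-\sum_{i<t}\Big[\tfrac14(f(Z_i)-Y_i)^2-\lambda\max_af(X_{i,a})\Big]\Big)
\]
and plays an action that is optimal for $f_t$. Let $p_1$ be any prior on $\cR_s$ that gives mass at least $n^{-C}$ to the sup-norm ball of radius $2/\sqrt n$ around each member of $\cR_s$, where $C=C(d,s)$. The uniform distribution on a net has this property. So do the priors of \citet{flynn} after conditioning on at most $s$ features.

\begin{theorem}\label{thm:fgts}
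For all $K\ge2$, $f^*\in\cR_s$ and adversarial contexts, FGTS with $\lambda=1/r_0(n,K)$ satisfies
\[
R_n(f^*)\lessapprox r_0(n,K)=\min\big\{\sqrt{Kn},\ n^{\frac{d+1}{d+2}}\big\}.
\]
\end{theorem}

The proof is in Appendix \ref{app:fgts}.

\subsection{Adapting to the Margin}

To exploit a margin, we explore until the plausible actions are known to accuracy $\Delta$, and treat the remaining near-ties separately. We halve $\Delta$ once these near-ties could have cost as much as the exploration.

Let $\cG\subseteq\cR_s$ be a $(1/n)$-net of polynomial size, and let $L=\log(2n|\cG|)$. Write $\mathrm{Loss}_t(g)=\sum_{i<t}(g(Z_i)-Y_i)^2$, and let $a(g,x)$ be the first action that maximises $g(x_a)$. Define
\begin{align*}
\cG_t&=\{g\in\cG:\ \mathrm{Loss}_i(g)\le\textstyle\min_{g'\in\cG}\mathrm{Loss}_i(g')+3L\text{ for all }i\le t\},\\
\cH_t&=\{h\in\cG-\cG:\ \textstyle\sum_{i<t}h(Z_i)^2\le48L\}.
\end{align*}
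The plausible actions and the width at a context $x$ are
\[
\cA_t(x)=\{a(g,x):g\in\cG_t\},\qquad W_t(x)=\max\{|h(x_a)|:h\in\cH_t,\ a\in\cA_t(x)\},
\]
with $\max\emptyset=0$. Finally, let
\[
\cH_t^\varepsilon(x)=\{h\in\cH_t:\ \textstyle\max_{a\in\cA_t(x)}|h(x_a)|>\varepsilon\},\qquad\omega_t(h)=\exp\big(-\tfrac14\sum_{i<t}h(Z_i)^2\big).
\]

\paragraph{Algorithm 1.} Run phases with thresholds $\Delta=1,\frac12,\frac14,\dots$ In each round, apply the first of these rules whose condition holds.
\begin{enumerate}
\item \emph{Exploration round: $W_t(X_t)>\Delta$.} Let $\varepsilon$ be the power of two with $\varepsilon<W_t(X_t)\le2\varepsilon$. Draw $h\in\cH^\varepsilon_t(X_t)$ with probability proportional to $\omega_t(h)$, and play an action in $\cA_t(X_t)$ that maximises $|h(X_{t,a})|$.
\item \emph{Settled round: $|\cA_t(X_t)|\le1$.} Play the plausible action, or any action if there is none.
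\item \emph{Close round: otherwise.} If $K>\Delta^{-d}$, play any plausible action. If $K\le\Delta^{-d}$, follow a copy of FGTS that sees only the close rounds of this phase.
\end{enumerate}
The phase ends after $B(\Delta)=\lceil\max\{\Delta^{-2d-2}/K,\ \Delta^{-d-2}\}\rceil$ close rounds. Its copy of FGTS is tuned as in Theorem \ref{thm:fgts} for the horizon $B(\Delta)$.

\begin{theorem}\label{thm:margin}
For all $K\ge2$, $f^*\in\cR_s$ and context distributions $\nu$, Algorithm 1 satisfies
\[
R_n(f^*)\lessapprox1+\sup_{\Delta>0}\min\Big\{\Delta^{-d-1},\ \sqrt{KnP(\Delta)},\ n\Delta P(\Delta)\Big\}.
\]
In particular, $R_n(f^*)\lessapprox r_\alpha(n,K)$ whenever the instance has margin exponent $\alpha$.
\end{theorem}

The proof is in Appendix \ref{app:margin}. Together with Theorem \ref{thm:lb1}, this gives $R^*_\alpha(n,K,s)=n^{o(1)}r_\alpha(n,K)$ for every fixed $s\ge2$.

\section{Discussion}\label{sec:disc}

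We have determined the regret exponent at fixed sparsity. For fixed $K$, every positive margin exponent beats $\sqrt n$, but no finite one removes the polynomial growth. The size of the dictionary, which does not affect the exponent in $\sqrt{Kn}$, enters the exponent as soon as $\alpha>0$.

\subsection{Large Action Sets}

The lower bounds of \citet{flynn} led them to suggest that sparsity helps only when there are few actions. Under polynomial decay or Lipschitz continuity, it helps with many actions too. Take $\alpha=0$ and $K\ge n$. Every fixed sparsity has exponent $(d+1)/(d+2)$ by Theorem \ref{thm:fgts}, while sparsity $n^\tau$, for $\tau\in(0,1]$, raises the exponent by at least $c\sqrt\tau$ by Theorem \ref{thm:lb2}. In the countable model, our exponent is $\frac{\beta+2}{2\beta+2}$, which is below the exponent $\frac{\beta+1}{2\beta}$ obtained from kernel methods \citep{valko}. For fixed $s$, the countable lower bound of \citet{flynn} assumes $K=O(n^{1/(\beta+1)})$. Theorem \ref{thm:fgts} shows that this exponent cannot be increased.

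\subsection{Limitations}

We have not determined the subpolynomial factor. For fixed $s\ge5$ and $\alpha>0$, its logarithm lies between constant multiples of $(\log n)^{1/2}$ and $(\log n)^{1-1/(16s^2)}$. Theorem \ref{thm:margin} needs independent contexts, and we make no claim of computational efficiency. Our lower bounds, like those of \citet{flynn}, use a worst-case dictionary, so particular kernels or activation functions may allow better rates. They do not apply under exponential decay.

\begin{thebibliography}{99}\small
\bibitem[Arora et al.(2010)]{abs} S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. \emph{FOCS}, 2010.
\bibitem[Bastani and Bayati(2020)]{bastani} H. Bastani and M. Bayati. Online decision making with high-dimensional covariates. \emph{Operations Research}, 2020.
\bibitem[Bhaskara et al.(2023)]{bmv} A. Bhaskara, S. Mahabadi and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175.
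\bibitem[Cohen et al.(2015)]{cohen} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem[Dong and Yang(2023)]{dong} J. Dong and L. F. Yang. Does sparsity help in learning misspecified linear bandits? arXiv:2303.16998.
\bibitem[Du et al.(2020)]{du} S. Du, S. Kakade, R. Wang and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
\bibitem[Flynn et al.(2025)]{flynn} H. Flynn, J. Olkhovskaya and P. Rognon-Vael. Sparse nonparametric contextual bandits. arXiv:2503.16382; \emph{ALT}, 2026.
\bibitem[Foster et al.(2018)]{regcb} D. Foster, A. Agarwal, M. Dud\'ik, H. Luo and R. Schapire. Practical contextual bandits with regression oracles. arXiv:1803.01088.
\bibitem[Foster and Rakhlin(2020)]{squarecb} D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
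\bibitem[Foster et al.(2020)]{adacb} D. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104.
\bibitem[Guruswami et al.(2021)]{gmm} V. Guruswami, P. Manohar and J. Mosheiff. $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578.
\bibitem[Hanneke and Yang(2015)]{hanneke} S. Hanneke and L. Yang. Minimax analysis of active learning. \emph{JMLR}, 2015.
\bibitem[Kelner et al.(2023)]{kelner} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Feature adaptation for sparse linear regression. arXiv:2305.16892.
\bibitem[Kleinberg et al.(2008)]{ksu} R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. \emph{STOC}, 2008.
\bibitem[Lattimore et al.(2020)]{lsw} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
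\bibitem[Perchet and Rigollet(2013)]{perchet} V. Perchet and P. Rigollet. The multi-armed bandit problem with covariates. \emph{Annals of Statistics}, 2013.
\bibitem[Reed and Simon(1978)]{reed} M. Reed and B. Simon. \emph{Methods of Modern Mathematical Physics IV: Analysis of Operators}. Academic Press, 1978.
\bibitem[Rigollet and Zeevi(2010)]{rz} P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. \emph{COLT}, 2010.
\bibitem[Valko et al.(2013)]{valko} M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini. Finite-time analysis of kernelised contextual bandits. \emph{UAI}, 2013.
\bibitem[Zhang(2022)]{zhang} T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science}, 2022.
\end{thebibliography}

\appendix

\section{Related Work}

\subsection{Margins and Gaps}

\citet{rz} and \citet{perchet} found the rates for H\"older rewards under a margin condition. Mixing hard contexts with trivial ones is standard in that literature. \citet{squarecb} and \citet{adacb} showed that a uniform gap does not give logarithmic regret for general finite classes, and our search problem is of the type they use. What we add is how large a search problem fits in a sparse class, and the resulting rates. For $\alpha=0$, Theorem \ref{thm:lb1} is essentially known, from \citet{flynn} and from Lipschitz bandits \citep{ksu}.

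Algorithm 1 takes its plausible actions from \citet{regcb}. It is closest to AdaCB \citep{adacb}, which under a uniform gap attains the better of a worst-case bound and a gap-dependent bound that is linear in $K$. Our exploration cost does not depend on $K$. The passage from the star number to a distributional inequality in Lemma \ref{lem:dec} follows the approach of \citet{hanneke} and \citet{adacb}. Given that lemma, Appendix \ref{app:fgts} is the argument of \citet{zhang}.

\subsection{Misspecified Linear Bandits}

\citet{du} and \citet{lsw} hide a good action using nearly orthogonal dense features and misspecification. Theorem \ref{thm:lb2} is a sparse version of this idea, in which the dictionary supplies the misspecification. \citet{dong} study sparse misspecified bandits in dimension $m$. Among other trade-offs, they obtain error inflation $O(\sqrt s)$ with roughly $\binom ms$ queries.

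\subsection{Sparse Matrices}

The vectors in Lemma \ref{lem:tree} are a variant of the tree vectors of \citet{gmm}, who relate them to a construction of Alon. The hypergraph comes from the classical greedy construction of graphs with large girth. In the direction of Proposition \ref{prop:rel}, \citet{kelner} approximate one of many sparse binary vectors by the others, and \citet{bmv} study $\ell_1$-bounded spanning sets for dense vectors. Our proof borrows three ideas: the link between small-set expansion and the number of large eigenvalues \citep{abs}, the cluster expansions of many-body spectral theory \citep[see][]{reed}, and the reweighting of a few rows to flatten leverage scores \citep{cohen}.

\section{Proofs of the Lower Bounds}

Let $\Delta_*=\max\{(Kn)^{-1/(2d+2+\alpha)},\ n^{-1/(d+2+\alpha)}\}$. Then $\log(1/\Delta_*)\asymp\log n$, and
\begin{equation}\label{eq:balance}
r_\alpha(n,K)=\Delta_*^{-d-1}=\min\big\{\sqrt{Kn\Delta_*^\alpha},\ n\Delta_*^{1+\alpha}\big\}.
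\end{equation}

\subsection{Auxiliary Lemmas}

Fix $N\ge1$ and $\Delta\in(0,1/16]$, and let $\cZ=[N]\cup\{\mathsf{safe},\mathsf{good},\mathsf{null}\}$. Define $f_0(\mathsf{safe})=\Delta$, $f_0(\mathsf{good})=1/16$ and $f_0=0$ elsewhere. For $l\in[N]$, let $f_l=f_0+2\Delta\one_{\{l\}}$.

\begin{lemma}\label{lem:search}
If $f_0,\dots,f_N\in\cR_s$ for some dictionary, then
\[
R^*_\alpha(n,K,s)\ge\tfrac1{200}\min\big\{N/\Delta,\ \sqrt{Kn\Delta^\alpha},\ n\Delta^{1+\alpha}\big\}.
\]
\end{lemma}

\begin{proof}
Let $p=\Delta^\alpha$, and take positive integers $k\le K-1$ and $b$ with $kb\le N$. Split $[kb]$ into $b$ groups of size $k$. Each group, together with $\mathsf{safe}$, forms a context of probability $p/b$. With probability $1-p$, the context consists of $\mathsf{good}$. Pad all contexts to length $K$ with $\mathsf{null}$. Under every $f_l$, the first $b$ contexts have gap $\Delta$ and the last has gap $1/16$, so the margin condition holds. Let the noise be $\mathcal N(0,1/4)$.

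Let $T_l$ be the number of rounds with $Z_t=l$, so that $R_n(f_0)\ge\Delta\sum_l\E_0T_l$. Suppose that
\begin{equation}\label{eq:kb}
R_n(f_0)\le\tfrac1{64}\min\{kb/\Delta,\ np\Delta/b\}.
\end{equation}
Then some $l\in[kb]$ has $\E_0T_l\le\min\{1/(64\Delta^2),\ np/(4b)\}$. The relative entropy between the laws of the history under $f_0$ and $f_l$ is $8\Delta^2\E_0T_l\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $\pi_t\in[0,1]$ be the probability that the policy picks $l$ in round $t$, given the past, if it is shown the context containing $l$. Under either law, $\E T_l=(p/b)\sum_t\E\pi_t$. Hence $\E_lT_l\le\E_0T_l+np/(4b)\le np/(2b)$, and so $R_n(f_l)\ge np\Delta/(2b)$. Thus the right side of \eqref{eq:kb} is a lower bound on the minimax regret.

If $N\le K-1$, take $k=N$ and $b=1$. Otherwise take $k=K-1\ge K/2$ and $b=\min\{\lceil\Delta\sqrt{np/k}\rceil,\lfloor N/k\rfloor\}$. Then $kb/\Delta\ge\min\{\sqrt{knp},N/(2\Delta)\}$ and $np\Delta/b\ge\frac12\min\{np\Delta,\sqrt{knp}\}$. Both cases give the claim.
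\end{proof}

\begin{lemma}\label{lem:embed}
Let $1\le m\le N$. Take one function on $\cZ$ bounded by $\frac18$, $m$ functions bounded by $\frac18(3m)^{-1/d}$, and $N$ functions bounded by $\frac18(3N)^{-1/d}$. In each model, some dictionary contains all of them.
\end{lemma}

\begin{proof}
In the countable model, list them in this order and append zeros. In the uncountable model, assign the first function to $\theta=0$. Take two balls of radius $1/4$ centred at opposite points of norm $3/4$. By comparing volumes, the first contains $m$ points at mutual distance at least $\frac14m^{-1/d}$, and the second contains $N$ points at mutual distance at least $\frac14N^{-1/d}$. Assign the two groups of functions to these points. For each $z$, the assigned values $\phi_i(z)$ are $1$-Lipschitz in the points $\theta_i$. Extend them by $\phi(z,\theta)=\min_i\{\phi_i(z)+\|\theta-\theta_i\|_2\}$, clipped to $[-1,1]$.
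\end{proof}

\begin{lemma}\label{lem:tree}
Let $u\ge3$, $k\ge1$, $D\ge1$ and $m\ge(2u^2D)^{2k+1}$ be integers, and let $N=mD$. There are $u$-element sets $e_1,\dots,e_N\subseteq[m]$ and vectors $x^1,\dots,x^N\in[-1,1]^m$ such that $A_{lj}:=\frac1u\sum_{a\in e_l}x^j_a$ satisfies $A_{jj}=1$ and $|A_{lj}|\le(u-1)^{-k}$ for $l\ne j$.
\end{lemma}

\begin{proof}
Add edges one at a time, keeping all degrees at most $2uD$. While there are fewer than $mD$ edges, more than $m/2$ vertices have degree below $2uD$. A ball of radius $2k$ has at most $(2u^2D)^{2k}\le m/(2u)$ vertices. So we can choose $u$ vertices of degree below $2uD$ at mutual distance greater than $2k$, and make them the next edge. The final hypergraph has no cycle of length at most $2k+1$.

Set $x^j_a=(1-u)^{-r}$ if $a$ is at distance $r\le k-1$ from $e_j$, and $x^j_a=0$ otherwise. Then $A_{jj}=1$. For $l\ne j$, let $r$ be the least distance from a vertex of $e_l$ to $e_j$. If $r\ge k$, then $A_{lj}=0$. Otherwise exactly one vertex of $e_l$ is at distance $r$, since two would create a cycle of length at most $2r+2$. The other $u-1$ vertices are at distance $r+1$. Hence $A_{lj}=0$ if $r\le k-2$, and $|A_{lj}|=\frac1u(u-1)^{1-k}$ if $r=k-1$.
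\end{proof}

\subsection{Proof of Theorem \ref{thm:lb1}}\label{app:lb1}

Let $N=\lceil\Delta_*^{-d}\rceil$ and $\Delta=(3N)^{-1/d}/32\asymp\Delta_*$. By Lemma \ref{lem:embed}, some dictionary contains $2f_0$ and all the functions $4\Delta\one_{\{l\}}$. Thus $f_0,\dots,f_N\in\cR_2$. Lemma \ref{lem:search} and \eqref{eq:balance} give the result.\qed

\subsection{Proof of Theorem \ref{thm:lb2}}\label{app:lb2}

By Theorem \ref{thm:lb1}, we may assume that $n$ is large in terms of $d$ and $\alpha$. Let $\ell=d\log(1/\Delta_*)/(4d+12)\asymp\log n$, and set
\[
u=\min\{s-2,\lfloor e^\ell\rfloor\},\quad k=\big\lfloor\sqrt{\ell/\log u}\big\rfloor,\quad D=\lfloor(u-1)^{kd}\rfloor,\quad m=\big\lceil\Delta_*^{-d}D^{-\frac d{2d+2}}\big\rceil.
\]
Then $u\ge3$, $k\ge1$ and $\log u\gtrsim\log s$. Therefore
\begin{equation}\label{eq:D}
\log(2D)\ge kd\log(u-1)\gtrsim\sqrt{\log s\log n}.
\end{equation}
Also $(2u^2D)^{2k+2}\le u^{(4d+12)k^2}\le\Delta_*^{-d}$, so $m\ge(2u^2D)^{2k+1}$ and Lemma \ref{lem:tree} applies.

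Let $N=mD$ and $\Delta=(3m)^{-1/d}/64$. For $a\in[m]$ and $l\in[N]$, define functions that vanish outside $[N]$ by
\[
\phi_a(j)=8\Delta x^j_a,\qquad\phi'_l(j)=8\Delta\big(\one_{\{l\}}(j)-A_{lj}\big).
\]
We have $|\phi_a|\le\frac18(3m)^{-1/d}$ and $|\phi'_l|\le8\Delta(u-1)^{-k}\le\frac18(3N)^{-1/d}$. By Lemma \ref{lem:embed}, some dictionary contains these functions and $2f_0$. Moreover,
\[
f_l=\frac12(2f_0)+\frac1{4u}\sum_{a\in e_l}\phi_a+\frac14\phi'_l.
\]
This uses $u+2\le s$ features, with coefficients of $\ell_1$ norm $1$. So Lemma \ref{lem:search} applies.

Write $r=r_\alpha(n,K)$. Since $\Delta\asymp\Delta_*D^{1/(2d+2)}$ and $N\asymp D\Delta^{-d}$, equation \eqref{eq:balance} gives
\[
N/\Delta\gtrsim rD^{1/2},\qquad\sqrt{Kn\Delta^\alpha}\gtrsim rD^{\frac\alpha{4d+4}},\qquad n\Delta^{1+\alpha}\gtrsim rD^{\frac1{2d+2}}.
\]
For $\alpha>0$, the theorem follows from \eqref{eq:D}. For $\alpha=0$, it follows in the same way, with the middle term kept as $\sqrt{Kn}$.\qed

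\section{Proof of Proposition \ref{prop:rel}}\label{app:rel}

Notation in this appendix is local to it. Since $N>m$, there is a non-trivial linear relation, and dividing it by its entry of largest modulus gives $\|y\|_1\le N$. By enlarging $C_u$, we may therefore assume that $N$ is large in terms of $u$, and that $N\ge uDm$, where
\[
D=\exp\big((\log N)^{1-1/(4u^2)}\big).
\]
Set $\zeta=\log D/(2^{u+3}\log N)$.

Write $w_j=\sum_{i=1}^uw_{j,i}\,e_{a_i(j)}$, where $e_a$ denotes a standard basis vector and zero coefficients are allowed. Let $\cP^0_i$ be the partition of $[N]$ according to the value of $a_i(j)$. It has at most $m$ cells. Given refinements $\cP_i$ of $\cP^0_i$, let $V_i\subseteq\R^N$ be the span of the vectors $(w_{j,i}\one_Q(j))_{j\in[N]}$ for $Q\in\cP_i$. Let $V_I=\sum_{i\in I}V_i$ for $I\subseteq[u]$. Every $y\perp V_{[u]}$ satisfies $\sum_ly_lw_l=0$.

For $I\ne\emptyset$, an \emph{$I$-component} is a cell of the finest partition that is coarser than every $\cP_i$ with $i\in I$. Let $C_I(j)$ be the $I$-component of $j$, and let $E_I$ be the matrix that averages a vector over each $I$-component. We abbreviate $\{i\}$ to $i$. Inequalities between vectors or matrices are entrywise, $\|\cdot\|$ is the Euclidean or spectral norm, and $\chi_S$ is the diagonal matrix with diagonal $\one_S$.

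The plan is to bound the entries of the orthogonal projection onto $V_{[u]}$ by products of averaging matrices, after refining the partitions and reweighting a few coordinates.

\subsection{Auxiliary Lemmas}

The first lemma makes small sets expand inside every component.

\begin{lemma}\label{lem:refine}
The refinements can be chosen so that $\dim V_{[u]}\le N/2$ and the following holds. If $I\ne\emptyset$, $\mu\in(0,1]$ and $E_I\one_S\le\mu$, then $S$ has a partition $(S_i)_{i\in I}$ with $E_i\one_{S_i}\le e\mu^{\zeta/u}$.
\end{lemma}

\begin{proof}
Choose the refinements to maximise
\[
\sum_j\sum_i\log|C_i(j)|-\zeta\sum_j\sum_{I\ne\emptyset}\log|C_I(j)|.
\]
Let $C^0_i(j)$ be the cell of $j$ in $\cP_i^0$. Comparison with the unrefined partitions gives
\[
\sum_{j,i}\log\big(|C^0_i(j)|/|C_i(j)|\big)\le\zeta2^uN\log N=\tfrac N8\log D.
\]
Hence the cells that are smaller than their parent cell by a factor exceeding $\sqrt D$ cover at most $N/4$ points in total. The other cells number at most $um\sqrt D\le N/4$. So $\dim V_{[u]}\le N/2$.

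Now let $S'\subseteq S$ be non-empty and contained in one $I$-component. For a cell $Q\in\cP_i$, $i\in I$, that meets $S'$, put $\rho_Q=|Q\cap S'|/|Q|$. Split all these cells along $S'$. The first term of the objective falls by at most
\[
\sum_{i\in I}\sum_Q|Q\cap S'|\log(e/\rho_Q)\le u|S'|\log(e/\textstyle\min_Q\rho_Q).
\]
No component grows, and the new $I$-components of points of $S'$ lie inside $S'$. So the second term rises by at least $\zeta|S'|\log(1/\mu)$. By maximality, some $Q\in\cP_i$ with $i\in I$ has $0<\rho_Q\le e\mu^{\zeta/u}$.

Apply this with $S'$ equal to the unassigned points of $S$ in a component, assign $Q\cap S'$ to $S_i$, and repeat. Each cell is used at most once, which proves the claim.
\end{proof}

Fix these refinements. An \emph{$I$-word} is a product $E_{J_1}\cdots E_{J_r}$ with $J_1\cup\dots\cup J_r=I$. It is doubly stochastic and block diagonal with respect to the $I$-components, and its transpose is also an $I$-word. Set
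\[
\gamma_k=\tfrac14\big(\zeta/(2u)\big)^{k-1},\qquad\gamma=\gamma_u,\qquad t=\lceil2\gamma^{-1}\log\log N\rceil.
\]
As $N$ is large, $t$ is large in terms of $u$, and $t\le(\log N)^{1/(4u)}$.

\begin{lemma}\label{lem:mix}
On each $I$-component, a product of $t$ $I$-words has Frobenius norm at most $e^{t^2}$.
\end{lemma}

\begin{proof}
We first show, by induction on $k=|I|$, that every $I$-word $F$ satisfies
\begin{equation}\label{eq:small}
\|\chi_SF\|\le(4u)^k\mu^{\gamma_k}\qquad\text{whenever }E_I\one_S\le\mu\le1.
\end{equation}
If $F$ begins with $E_I$, this follows from $\|\chi_SE_I\|\le\sqrt\mu$. This covers $k=1$. Otherwise, write $F=F'E_JF''$, where $F'$ is an $L$-word, $L\subsetneq I$ and $L\cup J=I$. It suffices to bound $\|\chi_SF'E_J\|$.

Let $T=\{j:(F'^\top\one_S)_j>\sqrt\mu\}$. Markov's inequality gives $E_I\one_T\le\sqrt\mu$. The matrix $\chi_SF'\chi_{T^c}$ has row sums at most $1$ and column sums at most $\sqrt\mu$, so its norm is at most $\mu^{1/4}$. By Lemma \ref{lem:refine}, we can partition $T$ into sets $T_i$, $i\in I$, with $E_i\one_{T_i}\le\rho:=\min\{1,e\mu^{\zeta/(2u)}\}$. If $i\in J$, then $E_J\one_{T_i}\le\rho$, so $\|\chi_{T_i}E_J\|\le\sqrt\rho$. If $i\in L$, then $E_L\one_{T_i}\le\rho$, and the induction hypothesis for $F'^\top$ gives $\|F'\chi_{T_i}\|\le(4u)^{k-1}\rho^{\gamma_{k-1}}$. Altogether,
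\[
\|\chi_SF'E_J\|\le\mu^{1/4}+u(4u)^{k-1}\rho^{\gamma_{k-1}}\le(4u)^k\mu^{\gamma_k}.
\]

Now fix an $I$-component $C$, and use $L_p$ norms for the uniform probability measure on $C$. Let $A=(4u)^u$ and $\|f\|_{L_2}=1$. If $\{|Ff|>x\}$ has measure $\mu$, then \eqref{eq:small} gives $x\mu^{1/2}\le A\mu^\gamma$. So $\mu\le(A/x)^{2+4\gamma}$ for $x\ge A$. Integrating this tail with $q=2+2\gamma$ yields $\|Ff\|_{L_q}^q\le A^q(2+1/\gamma)$, and hence $\|F\|_{L_2\to L_q}\le A/\gamma$.

For $r\ge1$, Jensen's inequality gives $|Ff|^r\le F|f|^r$. Thus $F$ maps $L_{2r}$ to $L_{2r(1+\gamma)}$ with norm at most $A/\gamma$. We have $(1+\gamma)^t\ge\log N$, and $\|\cdot\|_{L_\infty}\le e\|\cdot\|_{L_p}$ for $p\ge\log N$. So a product of $t$ words maps $L_2$ to $L_\infty$ with norm at most $e(A/\gamma)^t\le e^{t^2}$. Each of its rows in $C$ therefore has Euclidean norm at most $e^{t^2}/\sqrt{|C|}$.
\end{proof}

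\subsection{Bounding the Projections}

For weights $\tau\in[0,1]^N$, let $\tau V_I$ be the image of $V_I$ under coordinatewise multiplication by $\tau$. Let $\Pi_I=\Pi_I(\tau)$ be the orthogonal projection onto it, with $\Pi_\emptyset=0$. Define
\[
\hP_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\Pi_J,\qquad\text{so that}\qquad\Pi_I=\sum_{J\subseteq I}\hP_J.
\]
The matrix $\hP_I$ is symmetric, is block diagonal with respect to the $I$-components, and has range in $\tau V_I$. Put $B_k=\exp(t^{2k})$ and
\[
\ell_I(j;\tau)=|C_I(j)|\,(\hP_I^{2t})_{jj}/B_{|I|}\ \ge0.
\]
Call $\tau$ \emph{$k$-flat} if $\ell_I(j;\tau)\le3$ for all $j$ and all $I$ with $1\le|I|\le k$. Every $\tau$ is $0$-flat.

We write $M\preceq_IB$ if $|M|$ is bounded entrywise by a non-negative combination of $I$-words whose coefficients sum to at most $B$. These bounds add under sums. Moreover, $M\preceq_IB$ and $M'\preceq_JB'$ imply $MM'\preceq_{I\cup J}BB'$.

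\begin{lemma}\label{lem:proj}
Let $|I|=k\ge1$.
\begin{enumerate}
\item[(a)] If $\tau$ is $(k-1)$-flat, then $\sum_j\ell_I(j;\tau)\le N/\sqrt{B_k}$.
\item[(b)] If $\tau$ is $k$-flat, then $\hP_I\preceq_I4B_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), it suffices to show that $\hP_I^{2t}$ has trace at most $\sqrt{B_k}$ on each $I$-component. For (b), note that $\hP_I^{2t}$ is positive semi-definite, so flatness gives $|\hP_I^{2t}|\le3B_kE_I$. It therefore suffices to show $\hP_I-\hP_I^{2t}\preceq_IB_k$. We use induction on $k$. For $k=1$, both statements hold because $\hP_I$ is a projection of rank at most one on each cell.

Let $k\ge2$ and $J\subsetneq I$. For each $T\subseteq I$ we have $\Pi_T\Pi_{J\cap T}=\Pi_{J\cap T}$. Multiply by $(-1)^{|I\setminus T|}$ and sum over $T$. The right side sums to zero, as one sees by toggling an element of $I\setminus J$. Expanding the left side gives
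\[
\sum_{L\subseteq I,\ M\subseteq J:\ L\cup M=I}\hP_L\hP_M=0.
\]
The terms with $L=I$ add up to $\hP_I\Pi_J$. Hence
\begin{equation}\label{eq:cluster}
\hP_I\Pi_J=\sum_{L\subsetneq I}H_{LJ},\qquad\text{where}\quad H_{LJ}:=-\sum_{M\subseteq J:\ L\cup M=I}\hP_L\hP_M=\Pi_LH_{LJ}.
\end{equation}
By induction, $H_{LJ}\preceq_I2^{u+4}B_{k-1}^2$. Form the block matrix $\mathbf H=(H_{LJ})_{L,J\subsetneq I}$ and the block row $\mathbf S=(\Pi_J)_{J\subsetneq I}$. Then \eqref{eq:cluster} reads $\hP_I\mathbf S=\mathbf S\mathbf H$. Let $b=4^{u+2}B_{k-1}^2$. Each block of $\mathbf H^r$ is bounded entrywise by a combination of products of $r$ $I$-words, with total coefficient at most $b^r$.

Restrict all matrices to one $I$-component. The range of $\mathbf S$ is $\tau V_I$, and $\ker\mathbf S$ is invariant under $\mathbf H$. So $\hP_I$ acts on $\tau V_I$ as $\mathbf H$ acts on the quotient by $\ker\mathbf S$. It vanishes on the orthogonal complement of $\tau V_I$. Its non-zero eigenvalues, with multiplicity, are therefore among those of $\mathbf H$. By Schur's inequality, the squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. With Lemma \ref{lem:mix}, this gives
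\[
\operatorname{tr}\hP_I^{2t}\le\|\mathbf H^t\|_F^2\le4^ub^{2t}e^{2t^2}\le\sqrt{B_k}.
\]
The last step holds because the logarithm of its left side is $O_u(t^{2k-1})$. This proves (a).

For $r\ge1$, the matrix $\hP_I^r-\hP_I^{r+1}=\hP_I^r(\Pi_I-\hP_I)$ is a signed sum, over $J\subsetneq I$, of the matrices $\hP_I^r\Pi_J=\sum_L(\mathbf H^r)_{LJ}$. So $\hP_I^r-\hP_I^{r+1}\preceq_I4^ub^r$. Summing over $r<2t$ gives $\hP_I-\hP_I^{2t}\preceq_I2t\,4^ub^{2t}\le B_k$, which proves (b).
\end{proof}

\subsection{Choosing the Weights}

\begin{lemma}\label{lem:flat}
There is a $u$-flat $\tau\in[0,1]^N$ with $\tau_j=1$ for at least $3N/4$ indices $j$.
\end{lemma}

\begin{proof}
We first claim that there is a finite $\Lambda$, which may depend on all the data, with the following property. If $\tau\in(0,1]^N$ and $\Omega\subseteq[N]$ satisfy $\tau_j\ge\Lambda\tau_l$ for all $j\in\Omega$ and $l\notin\Omega$, then
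\begin{equation}\label{eq:sep}
|\ell_I(j;\tau)-\ell_I(j;\chi_\Omega\tau)|\le\tfrac12\qquad\text{for all }I\ne\emptyset\text{ and }j\in\Omega.
\end{equation}
Fix $\Omega$ and $J$. Let $V^0$ consist of the vectors in $V_J$ that vanish on $\Omega$, and let $V'$ be a complement of $V^0$ in $V_J$. For some $C$ independent of $\tau$, every $v\in V'$ has $\|\chi_{\Omega^c}v\|\le C\|\chi_\Omega v\|$. Hence $\|\tau\chi_{\Omega^c}v\|\le(C/\Lambda)\|\tau\chi_\Omega v\|$. So $\tau V_J$ is the image of the orthogonal sum $\tau\chi_\Omega V_J\oplus\tau V^0$ under a linear map that moves each vector by at most $C/\Lambda$ times its length. It follows that $\Pi_J(\tau)$ is within $O(1/\Lambda)$ of the sum of $\Pi_J(\chi_\Omega\tau)$ and a projection supported on $\Omega^c$, uniformly in $\tau$. The claim follows, since $\hP_I^{2t}$ is a fixed polynomial in these projections and there are finitely many pairs $(\Omega,J)$.

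For $\sigma\in[0,1]^{N\times u}$, set
\[
\lambda_j=\sum_{k=1}^u4^{-k}\sigma_{jk},\qquad\tau_j=\Lambda^{-4^{u+1}(N+1)\lambda_j},
\]
where we take $\Lambda>1$. Consider the map that replaces each $\sigma_{jk}$ by $\max_{|I|=k}\ell_I(j;\tau)-1$, clipped to $[0,1]$. It is continuous, because $\dim\tau V_J$ is constant for positive weights. By Brouwer's theorem it has a fixed point, which we use from now on.

For each $k\in[u]$, choose $\theta_k\in(4^{-k}/2,4^{-k})$ at distance at least $4^{-k-1}/(N+1)$ from every $\lambda_j$. Let $\Omega_k=\{j:\lambda_j<\theta_k\}$ and $\Omega_0=[N]$. Then \eqref{eq:sep} applies to every $\Omega_k$. If $j\in\Omega_k$ and $k'\le k$, then $\sigma_{jk'}<1$, so $\ell_I(j;\tau)<2$ whenever $|I|=k'$. Also, $\ell_I(j;\chi_{\Omega_k}\tau)=0$ for $j\notin\Omega_k$. Hence $\chi_{\Omega_k}\tau$ is $k$-flat.

Suppose $\tau_j<1$, and let $k$ be the least index with $\sigma_{jk}>0$. Then $\lambda_j\le\frac13 4^{-(k-1)}$, so $j\in\Omega_{k-1}$. Some $I$ of size $k$ has $\ell_I(j;\tau)>1$, and therefore $\ell_I(j;\chi_{\Omega_{k-1}}\tau)>1/2$. By Lemma \ref{lem:proj}(a), there are at most $2^{u+1}N/\sqrt{B_1}\le N/4$ such indices $j$. All other indices have $\tau_j=1$ and lie in $\Omega_u$. So $\chi_{\Omega_u}\tau$ has the required properties.
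\end{proof}

\subsection{Proof of Proposition \ref{prop:rel}}

Take $\tau$ from Lemma \ref{lem:flat}, and let $\Pi=\Pi_{[u]}(\tau)$. Since $\operatorname{tr}\Pi\le N/2$, some $j$ with $\tau_j=1$ has $\Pi_{jj}\le2/3$. Set
\[
y=\tau\,(e_j-\Pi e_j)/(1-\Pi_{jj}).
\]
Then $y\perp V_{[u]}$ and $y_j=1$. Words are doubly stochastic, so Lemma \ref{lem:proj}(b) gives $\|y\|_1\le3(1+2^{u+2}B_u)$. Finally, $\log B_u=t^{2u}\le\sqrt{\log N}$, so $\|y\|_1\le\Gamma_u(N)$.\qed

\section{Proof of Theorem \ref{thm:fgts}}

Since $R_n(f^*)\le2n$, we assume here and in Appendix \ref{app:margin} that $n$ is large in terms of $d$ and $s$.

\subsection{Proof of Lemma \ref{lem:dec}}\label{app:dec}

Let $G=4\Gamma_{2s}(n^{2d+2})$, $\delta=\varepsilon/G$, $m=\lceil(3/\delta)^d\rceil$ and $N=\lceil Gm\rceil$. Then $G\lessapprox1$, $N\lessapprox\varepsilon^{-d}$ and $N\le n^{2d+2}$. We claim that there are no pairs $(h_1,z_1),\dots,(h_N,z_N)$ in $(\cR_s-\cR_s)\times\cZ$ with
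\begin{equation}\label{eq:star}
|h_j(z_j)|>\varepsilon\quad\text{and}\quad|h_l(z_j)|\le\delta\qquad\text{for all }j\text{ and all }l\ne j.
\end{equation}
By \eqref{eq:cover}, each $h_l$ is within $2\delta$ of a combination of $m$ fixed functions, with a $2s$-sparse coefficient vector $w_l$. Proposition \ref{prop:rel} gives a relation $y$ among the $w_l$ with $y_j=1$ and $\|y\|_1\le G/4$. Thus $|\sum_ly_lh_l(z_j)|\le2\delta\|y\|_1$. Under \eqref{eq:star}, this forces $|h_j(z_j)|\le3\delta\|y\|_1<\varepsilon$, a contradiction.

Let $p=\PP(|h(Z)|>\varepsilon)$, and assume $p>0$. Draw $2N$ independent copies $(h_j,z_j)$ of $(h,Z)$ conditioned on this event, and let $q=\PP(|h_1(z_2)|>\delta)$. If $q\le1/(4N)$, then some outcome has at most $N$ ordered pairs $l\ne j$ with $|h_l(z_j)|>\delta$. Deleting one index from each of them leaves a system satisfying \eqref{eq:star}. So $q>1/(4N)$, and
\[
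\E[h(Z')^2]\ge p^2q\delta^2\ge p^2\varepsilon^2/(4NG^2).
\]
The lemma follows, since $NG^2\lessapprox\varepsilon^{-d}$.\qed

\subsection{Proof of Theorem \ref{thm:fgts}}\label{app:fgts}

For $f\in\cR_s$, let $h_f=f-f^*$ and $g_t(f)=\max_af(X_{t,a})-\max_af^*(X_{t,a})$. The regret in round $t$ is $h_{f_t}(Z_t)-g_t(f_t)$. Let $v_t=\E\,\E_{f\sim p_t}[h_f(Z_t)^2]$. We claim that
\begin{equation}\label{eq:dc}
\E[h_{f_t}(Z_t)]\le\varepsilon_0+\sqrt{Mv_t}
\end{equation}
for two choices of $(\varepsilon_0,M)$. In both cases, we condition on the past and on $X_t$, and remove the conditioning by Jensen's inequality.

The first choice is $(0,K)$. It follows from $\E|h_{f_t}(Z_t)|\le\sum_a(\PP(A_t=a)\,\E[h_{f_t}(X_{t,a})^2])^{1/2}$ and the Cauchy--Schwarz inequality. The second has $\varepsilon_0=n^{-1/(d+2)}$ and $M\lessapprox\varepsilon_0^{-d}$. It follows by applying Lemma \ref{lem:dec} to each term of
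\[
\E|h_{f_t}(Z_t)|\le\varepsilon_0+\sum_{\varepsilon\in\{\varepsilon_0,2\varepsilon_0,4\varepsilon_0,\dots\},\ \varepsilon\le2}2\varepsilon\,\PP(|h_{f_t}(Z_t)|>\varepsilon).
\]

Define
\[
\Xi_t=\E\log\E_{f\sim p_1}\exp\Big(\sum_{i\le t}\big[-\tfrac14h_f(Z_i)^2+\tfrac12\xi_ih_f(Z_i)+\lambda g_i(f)\big]\Big).
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
\Xi_t-\Xi_{t-1}&\le\tfrac12\E\log\E_{f\sim p_t}e^{-h_f(Z_t)^2/2+\xi_th_f(Z_t)}+\tfrac12\E\log\E_{f\sim p_t}e^{2\lambda g_t(f)}\\
&\le-v_t/12+\lambda\E[g_t(f_t)]+4\lambda^2.
\end{align*}
For the first term, we used Jensen's inequality, the noise assumption and $e^{-3x/8}\le1-x/6$ on $[0,4]$. For the second, we used Hoeffding's lemma and $|g_t|\le2$. Combining this with \eqref{eq:dc} and $\sqrt{Mv_t}\le3\lambda M+v_t/(12\lambda)$ gives
\[
R_n(f^*)\le n\varepsilon_0+(3M+4)\lambda n-\Xi_n/\lambda.
\]
Restricting the prior to $\{\|h_f\|_\infty\le2/\sqrt n\}$ and applying Jensen's inequality gives $-\Xi_n\le C\log n+1+2\lambda\sqrt n$. Substitute $\lambda=1/r_0(n,K)$, using the first choice of $(\varepsilon_0,M)$ if $K\le n^{d/(d+2)}$ and the second otherwise. Every term is then $\lessapprox r_0(n,K)$.\qed

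\section{Proof of Theorem \ref{thm:margin}}\label{app:margin}

A phase with threshold $\Delta<1$ is reached only if $(2\Delta)^{-d-2}\le B(2\Delta)\le n$. So there are $O(\log n)$ phases, and all thresholds satisfy $\Delta\ge1/n$ and $\Delta^{-d-1}\lesssim n$. The sets $\cA_t(x)$, $\cH_t$ and $\cH^\varepsilon_t(x)$ depend only on the rounds before $t$, and they shrink as $t$ grows.

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:conf}
Let $g^*\in\cG$ satisfy $\|g^*-f^*\|_\infty\le1/n$. There is an event $\mathcal E$ of probability at least $1-1/n$ on which, for all $t\le n$ and all $x$, we have $g^*\in\cG_t$ and every action in $\cA_t(x)$ has regret at most $2W_t(x)+2/n$.
\end{lemma}

\begin{proof}
Let $S_t(g)=\sum_{i<t}(g-f^*)(Z_i)^2$. The processes $\exp(\pm2\sum_{i<t}\xi_i(g-f^*)(Z_i)-S_t(g)/2)$ are supermartingales. By Ville's inequality and a union bound, with probability at least $1-1/n$,
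\[
\tfrac12S_t(g)-L\le\mathrm{Loss}_t(g)-\mathrm{Loss}_t(f^*)\le\tfrac32S_t(g)+L\qquad\text{for all }t\text{ and }g\in\cG.
\]
For $g^*$, the right side is at most $2L$, so $g^*\in\cG_t$. Every $g\in\cG_t$ then has $S_t(g)\le12L$, which implies $g-g^*\in\cH_t$. For $a=a(g,x)$ and $a^*=a(g^*,x)$, we get
\[
g^*(x_{a^*})-g^*(x_a)\le(g^*-g)(x_{a^*})+(g-g^*)(x_a)\le2W_t(x).
\]
Replacing $g^*$ by $f^*$ costs at most $2/n$.
\end{proof}

\begin{lemma}\label{lem:explore}
Condition on the history at the start of the phase with threshold $\Delta$. For each power of two $\delta\in[\Delta,1]$, the expected number of rounds in this phase with $W_t(X_t)>\delta$ is $\lessapprox\delta^{-d-2}$.
\end{lemma}

\begin{proof}
Let $\varepsilon$ range over the powers of two in $[\delta,1]$, and let $J\le1+\log_2n$ be their number. Define
\[
U^\varepsilon_t(x)=1+12L+\log\sum_{h\in\cH^\varepsilon_t(x)}\omega_t(h)\qquad\text{if }W_t(x)>\varepsilon,
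\]
and $U^\varepsilon_t(x)=0$ otherwise. Since $\omega_t\ge e^{-12L}$ on $\cH_t$, the non-zero values lie in $[1,14L]$. Also, $U^\varepsilon_t(x)$ is non-increasing in $t$. Let $q^\varepsilon_t(\cdot\mid x)$ be the distribution on $\cH^\varepsilon_t(x)$ proportional to $\omega_t$. Whenever $W_t(x)>\varepsilon$,
\begin{equation}\label{eq:drop}
U^\varepsilon_t(x)-U^\varepsilon_{t+1}(x)\ge\tfrac18\E_{h\sim q^\varepsilon_t(\cdot\mid x)}[h(Z_t)^2].
\end{equation}
Indeed, if $\cH^\varepsilon_{t+1}(x)$ is empty, the left side is at least $1$. Otherwise it is at least $-\log\E_he^{-h(Z_t)^2/4}$, and we use $1-e^{-v}\ge v/2$ on $[0,1]$.

Say that $x$ has level $\varepsilon$ if $\varepsilon<W_t(x)\le2\varepsilon$, and let $p^\varepsilon_t$ be the $\nu$-probability of this. Fix the past before a round $t$ of the phase. Let $(h,Z)$ be the function and the point chosen by the exploration rule, given that the context has level $\varepsilon$. Then $|h(Z)|>\delta$ almost surely. Integrate \eqref{eq:drop} over the contexts $x$ of level $\varepsilon$, and keep only the event that $X_t$ also has level $\varepsilon$. This gives
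\[
\E\Big[\int(U^\varepsilon_t-U^\varepsilon_{t+1})\,d\nu\ \Big|\ \text{past}\Big]\ge\tfrac18(p^\varepsilon_t)^2\,\E[h(Z')^2]\gtrapprox(p^\varepsilon_t)^2\delta^{d+2},
\]
where $Z'$ is an independent copy of $Z$ and the last step is Lemma \ref{lem:dec}.

Let $\Phi_t=\sum_\varepsilon\int U^\varepsilon_t\,d\nu$ and $Q_t=\sum_\varepsilon p^\varepsilon_t=\nu(W_t>\delta)$. Then $Q_t\le\Phi_t\le14LJQ_t$ and $\sum_\varepsilon(p_t^\varepsilon)^2\ge Q_t^2/J$. So there is a deterministic $T\lessapprox\delta^{-d-2}$ such that, in every round of the phase,
\[
\E[\Phi_{t+1}\mid\text{past}]\le\Phi_t-\Phi_t^2/T.
\]
Let $\varphi_i$ be the expected value of $\Phi$ in the $i$th round of the phase, counting it as zero if there is no such round. By Jensen's inequality, $0\le\varphi_{i+1}\le\varphi_i-\varphi_i^2/T$. This implies $\varphi_1\le T$ and $1/\varphi_{i+1}\ge1/\varphi_i+1/T$, so $\varphi_i\le T/i$. Since $Q_t\le\Phi_t$, the expected count is at most $T(1+\log n)$.
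\end{proof}

\subsection{Proof of Theorem \ref{thm:margin}}

The complement of $\mathcal E$ contributes at most $2$ to the regret. On $\mathcal E$, a settled round plays $a(g^*,X_t)$, so these rounds contribute at most $2$ in total.

Next, condition on the history at the start of the phase with threshold $\Delta$. On $\mathcal E$, an exploration round of level $\varepsilon$ has regret at most $6\varepsilon$. By Lemma \ref{lem:explore}, these rounds contribute $\lessapprox\sum_{\varepsilon\ge\Delta}\varepsilon^{-d-1}\lesssim\Delta^{-d-1}$.

If $K>\Delta^{-d}$, the close rounds contribute at most $4\Delta B(\Delta)\le8\Delta^{-d-1}$ on $\mathcal E$. If $K\le\Delta^{-d}$, the copy of FGTS faces a randomised adaptive adversary, because whether a round is close is decided before FGTS draws its sample. If the phase is cut short, we pad it with further rounds, which can only add regret. Since $\log B(\Delta)\lesssim\log n$, Theorem \ref{thm:fgts} bounds the contribution by $\lessapprox\sqrt{KB(\Delta)}\lesssim\Delta^{-d-1}$. Altogether,
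\begin{equation}\label{eq:phases}
R_n(f^*)\lessapprox1+\sum_{\Delta<1}\Delta^{-d-1}\,\PP(\text{phase $\Delta$ is reached}).
\end{equation}

On $\mathcal E$, a close round of phase $2\Delta$ has two actions with regret at most $8\Delta$, so its gap is at most $8\Delta$. Reaching phase $\Delta$ requires $B(2\Delta)$ such rounds. By Markov's inequality,
\[
\PP(\text{phase $\Delta$ is reached})\le\tfrac1n+\min\{1,v\},\qquad\text{where }v=nP(8\Delta)/B(2\Delta).
\]
We have $\min\{1,v\}\le\sqrt v$ and $B(2\Delta)\gtrsim\max\{\Delta^{-2d-2}/K,\Delta^{-d-2}\}$. So each term of \eqref{eq:phases} is
\[
\lesssim1+\min\big\{\Delta^{-d-1},\ \sqrt{KnP(8\Delta)},\ n\Delta P(8\Delta)\big\}.
\]
Summing over the $O(\log n)$ phases and rescaling $\Delta$ proves the first claim.

Finally, suppose that $P(\Delta)\le(16\Delta)^\alpha$. For $\Delta\ge\Delta_*$, we have $\Delta^{-d-1}\le r_\alpha(n,K)$. For $\Delta\le\Delta_*$, equation \eqref{eq:balance} gives $\min\{\sqrt{KnP(\Delta)},n\Delta P(\Delta)\}\lesssim r_\alpha(n,K)$. This proves the second claim.\qed

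\end{document}
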